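\documentclass[fleqn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\gd}{\triangleright}
\newcommand{\Rel}{\mathit{Rel}}
\newcommand{\Fil}{\mathit{Fil}}
\newcommand{\src}{\mathsf{src}}
\newcommand{\tgt}{\mathsf{tgt}}
\newcommand{\tp}{\mathsf{top}}
\newcommand{\emp}{\mathsf{emp}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\key}{\mathsf{key}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}

\begin{document}
\begin{frontmatter}

\title{Finite bases of existential rules: a zero--one law and a $\Sigma^0_3$-completeness theorem}
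\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The general concept inclusions of a finite model always have a finite basis, both in $\mathcal{EL}$ and in $\mathcal{ALC}$. We study the same question for existential rules, i.e.\ equality-free tuple-generating dependencies over the signature of the model. Our first result is a zero--one law. If the loops of a digraph are prescribed and every other edge is drawn independently with probability $1/2$, then, with probability tending to one, its rules have a finite basis if and only if it has no loop. In the loop-free case, a polynomial-time algorithm outputs a basis with probability tending to one. Under the uniform distribution, over any finite signature with a role name, almost no finite model has a finite basis. Our second result is that the existence of a finite basis for a given finite model is $\Sigma^0_3$-complete, already with one concept name and one role name. It is $\Sigma^0_2$-complete when consequence is restricted to finite models, so the two notions of basis differ.
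\end{abstract}

\end{frontmatter}

\section{Introduction}

Description logics (DLs) and existential rules are two major families of ontology languages. Given data in the form of a finite model, one would like to extract a \emph{finite basis}, i.e.\ finitely many true sentences of the language which entail all the others. Baader and Distel showed that this is always possible for the general concept inclusions (GCIs) of $\mathcal{EL}$~\cite{BD08}. Aiguier, Atif, Bloch and Hudelot obtained the same result for $\mathcal{ALC}$ by adapting a theorem of Birkhoff on finite algebras~\cite{AABH}. As they point out, Birkhoff has to bound the number of variables, whereas GCIs have none.

Existential rules bring the variables back. Hosemann, Jung, Lutz and Rudolph proved that finite bases always exist for guarded rules, and may fail to exist for full, frontier-guarded and frontier-one rules~\cite{HJLR}. They left the case of unrestricted rules open. For identities in arbitrarily many variables, two classical theorems describe the situation: almost all finite algebras have a finite basis (Murski\u{\i}~\cite{Mur75}), and the property is undecidable (McKenzie~\cite{McK96}). In this paper, we determine both the typical and the worst-case behavior of existential rules.

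The typical behavior is the opposite of Murski\u{\i}'s theorem: as soon as there is a role name, almost no finite model has a finite basis. For random digraphs with edge probability $1/2$ we identify the exact cause. Without loops there is almost surely a basis, computable in polynomial time, and a single loop almost surely rules out every finite basis. In the worst case, the definition places the problem at level $\Sigma^0_3$ of the arithmetical hierarchy, as it does for identities (see~\cite{Jac26}). We prove that it is complete for this level. As a byproduct, some finite model has a basis for finite models but none for arbitrary models. This answers negatively the analogue for rules of a question of Eilenberg and Sch\"utzenberger~\cite{ES76}.

\medskip
Section~\ref{rules} introduces rules and bases, and Section~\ref{chase} collects some preservation results. Section~\ref{negative} gives a criterion for the absence of a finite basis and applies it to random models. Section~\ref{positive} contains the finite basis theorem, the algorithm and the zero--one law. Section~\ref{transfer} relates rules to the laws of partial algebras, and Section~\ref{complexity} uses this to prove the completeness theorem.

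\section{Existential rules}
\label{rules}

\subsection{Syntax}

A signature $\Sigma=(N_C,N_R)$ consists of finitely many concept names and role names. Its atoms are $c(x)$ and $r(x,y)$, where $c\in N_C$, $r\in N_R$ and $x,y$ are variables.

\begin{definition}[Rules]
A {\bf conjunctive query (CQ)} is a conjunction of atoms in which some variables are existentially quantified. An {\bf (existential) rule} is a universally quantified implication $\varphi\to\psi$. Its body $\varphi$ is a possibly empty conjunction of atoms, and its head $\psi$ is a CQ whose free variables occur in $\varphi$.
\end{definition}

Rules contain neither constants nor equality. As a tool we also use {\bf rules with equality}, in which $x=y$ counts as an atom.

\subsection{Semantics}

A model $\I$ has a non-empty carrier $\Delta^\I$ and interprets concept names by subsets and role names by binary relations. Satisfaction is that of first-order logic. A {\bf digraph} is a model of the signature $(\emptyset,\{r\})$.

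\begin{definition}[Finite basis]
A model $\I$ is {\bf finitely based} if there is a finite set $\T$ of rules which is:
\begin{itemize}
\item {\bf sound}, i.e.\ $\I\models\T$;
\item {\bf complete}, i.e.\ every model of $\T$ satisfies every rule true in $\I$.
\end{itemize}
It is {\bf finitely based in the finite} if completeness is required only for the finite models of $\T$.
\end{definition}

\begin{example}
The digraph $\I$ with the three edges $(a_0,b_0)$, $(a_0,b_1)$, $(a_1,b_1)$ is not finitely based, even in the finite. It satisfies $\bigwedge_{i\le n}r(x_i,y_i)\to\exists y\bigwedge_{i\le n}r(x_i,y)$. For $n\ge2$ this fails in the digraph $\J_n$ with the edges $(s_i,t_j)$ for $0\le i\le n$, $1\le j\le n$, $i\neq j$.

Now take a rule of $\I$ with fewer than $n$ variables and a match of its body in $\J_n$. The body can then be matched in $\I$, so no variable of the rule is both a source and a target. A head atom $r(x,y)$ between body variables belongs to the body. Otherwise we could refute the rule in $\I$ by sending $x$ to $a_1$, $y$ to $b_0$, the other sources to $a_0$ and the other targets to $b_1$. Hence the head holds in $\J_n$: send its quantified sources to $s_0$, and its quantified targets to some $t_j$ such that $s_j$ is unused.
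\end{example}

\section{Morphisms, chase and preservation results}
\label{chase}

A {\bf morphism} of models is a mapping which preserves atoms. Rules are preserved by direct products, including the empty one, and by directed unions of substructures.

The {\bf chase}~\cite{BV84} of a finite model $\J_0$ by a finite set $\T$ is built in steps. Each step takes a match of the body of a rule and adds its head, with new elements for the quantified variables. If every match is eventually treated, the union $\J$ is a model of $\T$. By induction on the steps, every morphism from $\J_0$ to a model of $\T$ extends to $\J$.

\begin{proposition}[Elimination of equality]
\label{equality}
Suppose that a CQ $\varepsilon(x,y)$ defines equality in $\I$. Every finite set $\T$ of rules with equality which is sound and complete for $\I$ can be turned, in polynomial time given $\varepsilon$, into a finite basis of $\I$. The same holds in the finite.
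\end{proposition}

\begin{proof}
Replace equality by $\varepsilon$. Add rules saying that $\varepsilon$ is non-empty, symmetric and transitive, that $\varepsilon(x,x)$ holds whenever $x$ occurs in an atom, and that atoms are invariant under $\varepsilon$. If $\J$ satisfies the resulting set, then the quotient of $\{x\mid\varepsilon(x,x)\}$ by $\varepsilon$ satisfies $\T$. This quotient satisfies the same equality-free rules as $\J$.
\end{proof}

\section{Models without a finite basis}
\label{negative}

\begin{definition}[Dominating biclique]
A {\bf dominating biclique} for a role $r$ is a pair of sets $Y,Y'\subseteq\Delta^\I$ such that $Y\times Y'\subseteq r^\I$ and every element has an $r$-successor in $Y$ and one in $Y'$.
\end{definition}

\begin{proposition}
\label{criterion}
Let $\I$ have a dominating biclique for $r$, and distinct elements $o,u,u'$ with $(u,u')\notin r^\I$. Then $\I$ is not finitely based in each of the following cases:
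\begin{itemize}
\item[(a)] all other atoms over $o,u,u'$ hold;
\item[(b)] $\I$ is a digraph, all other atoms over $o,u,u'$ hold except possibly the loops at $u$ and $u'$, and some element $v$ has no successor carrying a loop.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\T$ be a finite sound set of rules with at most $k\ge1$ variables each, and let $N=k(2k+2)$. Because of the biclique, $\I$ satisfies
\[
\bigwedge_{i\le N}r(x_i,w_i)\to\exists\bar y\,\bar y'\bigwedge_{i,j\le N}\bigl(r(x_i,y_i)\wedge r(x_j,y'_j)\wedge r(y_i,y'_j)\bigr).
\]
Let $\J$ be the chase of the body by $\T$. We show that the head fails in $\J$.

In case (a), call every element of $\J$ \emph{plain}. In case (b), call an element plain if it has no loop in $\J$. The $x_i$ and their successors are plain: in case (b), some morphism $\J\to\I$ sends all the $x_i$ to $v$.

No step adds a new atom $r(a,b)$ between distinct plain elements which already exist. Indeed, just before that step, sending $a$ to $u$, $b$ to $u'$ and everything else to $o$ is a morphism to $\I$. It would extend over the step, giving $(u,u')\in r^\I$.

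Order the elements by time of creation, starting with the $x_i$. Each plain element then has at most $k$ earlier plain $r$-neighbors, and distinct $x_i$ are not neighbors. So each plain element is a successor of at most $k$ of the $x_i$. If the head held, both $\bar y$ and $\bar y'$ would take at least $2k+2$ values. Choose $k+1$ values of $\bar y$ and $k+1$ other values of $\bar y'$. The latest of these has $k+1$ earlier plain neighbors, a contradiction.
\end{proof}

For $L\subseteq\{1,\ldots,n\}$, let $G(n,L)$ be the random digraph on $\{1,\ldots,n\}$ which has loops exactly at $L$, and in which each ordered pair of distinct elements is an edge independently with probability $1/2$. {\bf Almost surely} means with probability tending to $1$ as $n\to\infty$, uniformly in $L$. Logarithms are in base $2$, and $m=\lfloor\frac12\log n\rfloor$. The next proposition uses standard arguments; compare~\cite{WG01} for domination and~\cite{HN04} for rigidity.

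\begin{proposition}
\label{random}
Almost surely, $G(n,L)$ has the following properties.
\begin{enumerate}
\item For all disjoint $X,X'$ with $|X|+|X'|\le m$, some $y\le n/2$ is a successor of every element of $X$ and of no element of $X'$.
\item For all $a\ne j$, some $y\le16m$ is a successor of $a$ but not of $j$.
\item There is a dominating biclique.
\item If $L=\emptyset$, the identity is the only endomorphism.
\end{enumerate}
\end{proposition}

\begin{proof}
The first two properties fail with probability at most $(2n+1)^m(1-n^{-1/2})^{\lfloor n/2\rfloor-m}$ and $n^2(3/4)^{16m-2}$ respectively. Both bounds tend to $0$.

For the third, let $s=\lfloor\log n-\log\log n\rfloor-6$ and $\lambda=n2^{-s}$, so that $64\log n\le\lambda\le128\log n$. Reveal the pairs $(x,y)$ with $y\le n/2$, treating the loops as random for the moment. Let $Z$ count the $s$-subsets of $\{y\mid y\le n/2\}$ which contain a successor of every element. Two subsets with $j$ common elements are both counted with probability
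\[
(1-2^{1-s}+2^{j-2s})^n\le(1-2^{-s})^{2n}\exp(2\lambda2^{j-s}).
\]
The proportion of pairs of subsets with $j>s/2$ is at most $2^s(3s/n)^{s/2}=\exp(-\Omega(\log^2n))$. Hence
\[
\mathbb E[Z^2]/\mathbb E[Z]^2\le\exp(2\lambda2^{-s/2})+\exp(2\lambda-\Omega(\log^2n))\to1,
\]
and almost surely some subset $Y_0$ is counted. With the true loops, only elements of $Y_0$ may lack a successor in $Y_0$. By Property~1, three more elements $y\le n/2$ repair this. Let $Y$ be the resulting set and $Y'$ the set of its common successors above $n/2$. The size of $Y'$ is binomial with mean at least $\lambda/16\ge4\log n$, so it is almost surely at least $2\log n$. The probability that some element outside $Y$ has no successor in $Y'$ is then at most $n2^{1-2\log n}$.

For the fourth, almost surely every set spanning no edge has at most $\alpha=2\log n$ elements. This bounds the fibers of any endomorphism. There are at most $n^{2d}$ mappings $f$ which have fibers of this size and move exactly $d\ge1$ elements. Such an $f$ moves at least $d(n-1)$ ordered pairs $e$ of distinct elements, and each pair lies in at most $\alpha^2+1$ of the sets $\{e,f(e)\}$. So at least $d(n-1)/(2\alpha^2+2)$ of these sets are pairwise disjoint. For each of them, independently and with probability at least $1/4$, $e$ is an edge and $f(e)$ is not. Finally,
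\[
\sum_{d\ge1}n^{2d}(3/4)^{d(n-1)/(2\alpha^2+2)}\to0.\qedhere
\]
\end{proof}

\begin{theorem}[Almost no model is finitely based]
\label{almostnone}
\mbox{}
\begin{enumerate}
\item If $L\ne\emptyset$, then almost surely $G(n,L)$ is not finitely based.
\item If $\Sigma$ has a role name, the proportion of finitely based $\Sigma$-models on $\{1,\ldots,n\}$ tends to $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
A dominating biclique exists almost surely; for the second statement, condition on the loops of a fixed role. We check the remaining hypothesis of Proposition~\ref{criterion}.

For the second statement, each of $\lfloor n/3\rfloor$ disjoint triples satisfies (a) independently with a fixed positive probability. For the first, the same argument applies inside $L$ when $|L|>m$. When $1\le|L|\le m$, fix $o\in L$. Almost surely one of $\lfloor(n-1)/2\rfloor$ disjoint pairs provides $u,u'$ as in (b). Moreover, each $v\notin L$ independently has no successor in $L$ with probability at least $n^{-1/2}$.
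\end{proof}

\section{A finite basis theorem and an algorithm for random models}
\label{positive}

We start with a relational form of Foster's description of the varieties generated by primal algebras~\cite{Fos53}.

\begin{proposition}
\label{primal}
Let $\I$ be a finite model with distinct elements $b_0,b_1$. Suppose that we are given CQs defining equality, the set $B=\{b_0,b_1\}$, the graphs of the Boolean operations and constants on $B$, and the graphs of the characteristic functions $\chi_a:\Delta^\I\to B$ of all singletons $\{a\}$. Then a finite basis of $\I$ can be computed in polynomial time.
\end{proposition}

\begin{proof}
Rules with equality of polynomial total size express the following facts.
\begin{itemize}
\item The given CQs define total functions on their intended domains, and $B$ is a Boolean algebra.
\item The mapping $x\mapsto(\chi_a(x))_a$ is a bijection onto the partitions of unity in $B$ indexed by $\Delta^\I$, with zero parts allowed.
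\item $r(x,y)$ holds iff $\chi_a(x)\wedge\chi_{a'}(y)=b_0$ for all $(a,a')\notin r^\I$, and similarly for concept names.
\end{itemize}
In a model of these rules, a finite subalgebra of $B$ with $k\ge0$ atoms determines a substructure isomorphic to $\I^k$. The model is the directed union of these substructures, so it satisfies every rule of $\I$. We conclude by Proposition~\ref{equality}.
\end{proof}

Call a loop-free digraph on $\{1,\ldots,n\}$ {\bf generic} if $m\ge19$ and it has Properties~1, 2 and 4 of Proposition~\ref{random}. \L uczak and Ne\v{s}et\v{r}il showed that random relations are projective~\cite{LN06}, which is closely related to the existence of CQ definitions. We need short definitions, and obtain them by the following procedure. The {\bf width} of a relation is the largest number of values taken by one of its coordinates.

\begin{enumerate}
\item For an element $c$, take the conjunction of all edges and quantify all variables except $c$.
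\item For a non-empty set $X$ with $|X|<m$, choose for each $j\notin X$ a common successor $c_j$ of $X$ which is not a successor of $j$. Take $\bigwedge_{j\notin X}r(x,c_j)$.
\item For a relation $S$ of arity at most $3$ with at most $4$ tuples, let $X$ be its set of entries. Choose distinct $w_t\notin X$ for $t\in S$, forming a set $W$. Choose $y_{t,i}$ whose predecessors in $X\cup W$ are exactly $t_i$ and $w_t$, and let $Y_i=\{y_{t,i}\mid t\in S\}$. Take
\[
\exists w\,\bar y\ \Bigl(w\in W\wedge\bigwedge_i\bigl(x_i\in X\wedge y_i\in Y_i\wedge r(w,y_i)\wedge r(x_i,y_i)\bigr)\Bigr).
\]
\item For a relation of width at most $2$, map the values of each coordinate injectively into $B$. Write a circuit of NAND gates which compares its input with each tuple in turn, and require the output $b_1$. Define the injections and the gates by Step~3.
\item For any other relation $S$, choose for each coordinate $i$, each value $a$ of that coordinate and each $j\le n$ a successor $y_{ij}(a)$ of $a$, which is not a successor of $j$ unless $a=j$. Let $S'=\{(y_{ij}(t_i))_{i,j}\mid t\in S\}$, define $S'$ recursively, and take
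\[
\exists\bar y\ \Bigl(S'(\bar y)\wedge\bigwedge_{i,j}r(x_i,y_{ij})\Bigr).
\]
The first time this step is applied, choose all $y_{ij}(a)\le16m$. Afterwards, split the values $a\ne j$ into as few groups of size less than $m$ as possible, and use one element for each group.
\end{enumerate}

\begin{theorem}[Finite basis for generic models]
\label{generic}
On a generic digraph, the procedure computes in polynomial time a CQ defining any non-empty relation given by its list of tuples. Consequently, every finite model in which some role is a generic digraph has a finite basis, computable in polynomial time from the model and the name of that role.
\end{theorem}

\begin{proof}
All choices exist by Properties~1 and~2, and each is found by scanning the $n$ elements. Step~1 is correct by Property~4, and Steps~2 and~4 are then immediate. In Step~3, $w=w_t$ forces $y_i=y_{t,i}$, which forces $x_i=t_i$. Step~5 is correct because $a$ is the only common predecessor of $y_{i1}(a),\ldots,y_{in}(a)$.

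Step~5 multiplies the arity by $n$ and keeps the number of tuples. Since $m\ge19$, its first three applications reduce the width to at most $16m$, $18$ and $2$. The running time is therefore polynomial. The last statement follows from Proposition~\ref{primal}.
\end{proof}

Together with Proposition~\ref{random} and Theorem~\ref{almostnone}, this gives our first main result.

\begin{theorem}[Zero--one law]
Almost surely, $G(n,L)$ is finitely based if and only if $L=\emptyset$.
\end{theorem}

\section{From partial algebras to existential rules}
\label{transfer}

We now turn to the worst case. This section reduces the finite basis problem for certain partial algebras to the one for rules. The passage from partial to total algebras is in the spirit of flat extensions~\cite{Jac08}, and the proof of Proposition~\ref{identities} borrows P\l onka's decomposition for regular identities~\cite{Plo67}.

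Let $\Omega$ be a finite many-sorted functional signature. We assume that it has a sort $U$, a constant $*$ of sort $U$, and, for each sort $\sigma$, symbols $|\cdot|:\sigma\to U$, $\gd:U\times\sigma\to\sigma$ and $\sqcup:\sigma\times\sigma\to\sigma$. The symbol $\gd$ associates to the right.

\begin{definition}[Partial algebras and laws]
A {\bf partial algebra} interprets $\Omega$ by partial operations on possibly empty sorts, with $U=\{*\}$, $|x|=*$ and $*\gd x=x$. It satisfies the {\bf law} $s\simeq t$ if, under every assignment of the variables of $s$ and $t$, both terms are undefined or both are defined and equal.

It is {\bf ordered} if each sort is partially ordered, $x\sqcup y$ is the least upper bound and is defined whenever an upper bound exists, and every operation is monotone with a downward closed domain.
\end{definition}

Operations into $U$ serve as predicates. The law $|t|\simeq*$ says that $t$ is defined. Prefixing both sides of a law by $|t|\gd$ adds the hypothesis that $t$ is defined. The \emph{trivial} algebra has singleton sorts and total operations; it satisfies all laws.

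\begin{definition}[Completion]
The {\bf completion} $\widehat P$ of an ordered partial algebra $P$ adds to each sort a least element $0$ and a greatest element $1$. It has the join $\vee$ and the constant $0$ as new operations. An operation of $\Omega$ returns $0$ if some argument is $0$. Otherwise it returns $1$ if some argument is $1$ or the operation is undefined in $P$, and its value in $P$ in the remaining case.
\end{definition}

All operations of $\widehat P$ are total and monotone. For a law $\lambda$ with variables $x_1,\ldots,x_n$, let $\widehat\lambda$ be the identity obtained by prefixing both sides by $|x_1|\gd\cdots\gd|x_n|\gd$. Then $P\models\lambda$ iff $\widehat P\models\widehat\lambda$.

In this section, $\K$ is a finite set of finite ordered partial algebras containing the trivial one, and $A=\prod_{P\in\K}\widehat P$. A set $\Lambda$ of laws of $\K$ is a \emph{basis} if every partial algebra satisfying $\Lambda$ satisfies all laws of $\K$.

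\begin{proposition}
\label{identities}
There is a finite set $\Theta$ of identities, true in every completion, such that $\Theta\cup\{\widehat\lambda\mid\lambda\in\Lambda\}$ entails all identities of $A$ whenever $\Lambda$ is a basis.
\end{proposition}

\begin{proof}
Let $\Theta$ consist of the axioms of semilattices with $0$ and the following identities, for each $f\in\Omega$ and each argument position:
\begin{gather*}
f(..0..)=0,\qquad f(..x\vee y..)=f(..x..)\vee f(..y..)\vee f(..x\sqcup y..),\\
(x\vee y)\sqcup w=(x\sqcup w)\vee(y\sqcup w),\qquad |y|\gd x\le x\sqcup y\le x\vee y,\\
|x_1|\gd\cdots\gd|x_k|\gd y\le|f(x_1,\ldots,x_k)|\gd y,\\
f(..p\gd x..)=p\gd f(..x..),\qquad p\gd p'=p'\gd p,\\
*\gd x=|x|\gd x=x,\qquad |p|=p.
\end{gather*}
They are checked by distinguishing whether some variable is $0$ or $1$. Let $B$ satisfy $\Theta$ and all the $\widehat\lambda$.

\emph{Laws with the same variables on both sides.} For $p\in B$ of sort $U$, let $B_p=\{b\mid |b|=p\}$. Make it a partial algebra by interpreting $f$ as $p\gd f(\bar b)$ whenever this lies in $B_p$. Let $\beta$ be an assignment with $p\gd\beta(x)\in B_p$ for all $x$. Under $x\mapsto p\gd\beta(x)$, an $\Omega$-term $t$ is defined in $B_p$ iff $p\gd\beta(t)\in B_p$, and this is then its value. This follows by induction, using $|x_i|\gd|f(\bar x)|=|f(\bar x)|$. So $B_p$ satisfies $\Lambda$, and hence all laws of $\K$.

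Let $s\simeq t$ be such a law with the same variables on both sides, and let $\beta$ be any assignment in $B$. Taking $p=|\beta(s)|$ gives $\beta(s)=|\beta(s)|\gd\beta(t)$, and symmetrically. By commutativity $|\beta(s)|=|\beta(t)|$, and then $\beta(s)=\beta(t)$.

\emph{Arbitrary identities.} By the first two displayed lines and induction on the number of joinands, every term is equal to a possibly empty join of $\Omega$-terms. It suffices to treat an inequality $u\le v_1\vee\cdots\vee v_k$ between $\Omega$-terms which holds in $A$.

Let $v$ be the $\sqcup$ of those $v_j$ whose variables all occur in $u$. Setting the variables outside $u$ to $0$ shows that there is such a $v_j$, and that $u\le v$ in each $\widehat P$ under non-zero assignments. Thus $u\sqcup v\simeq v$ is a law of $\K$. Every variable of $u$ occurs in $v$: otherwise, in the completion of the trivial algebra, we could give that variable alone the value $1$. So $B$ satisfies $u\sqcup v=v$. By induction on $v$, the third displayed line gives $u\le|v|\gd u$. Hence, in $B$,
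\[
u\le|v|\gd u\le u\sqcup v=v\le v_1\vee\cdots\vee v_k.\qedhere
\]
\end{proof}

For a product $B$ of completions, let $\Rel(B)$ be the many-sorted structure with a relation $R_f=\{(\bar x,y)\mid f(\bar x)\le y\}$ for each $f\in\Omega\cup\{\vee,0\}$. For such structures we use many-sorted rules with equality, and write $x\le y$ for $R_\vee(x,x,y)$. Each term gives a CQ, called a {\bf constraint}:
\[
\langle x\le y\rangle:=x\le y,\qquad
\langle f(\bar t\,)\le y\rangle:=\exists\bar w\,\Bigl(R_f(\bar w,y)\wedge\bigwedge_i\langle t_i\le w_i\rangle\Bigr).
\]
By monotonicity, $\langle t\le y\rangle$ defines $t\le y$ in $\Rel(B)$. So the identity $s=t$ is expressed by the two rules $\langle s\le y\rangle\leftrightarrow\langle t\le y\rangle$. Unlike terms, heads of rules may contain cycles. The following condition removes them.

\begin{definition}[Stratified algebra]
The algebra $A$ is {\bf stratified} if the sorts can be given ranks in $\mathbb N$ with the following property. For each variable $y$ and term $t$ of the same sort, there are terms $\ell,p$ such that
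\[
A\models y\vee t=y\vee\ell\vee(p\gd y)
\]
and every occurrence of $y$ in $\ell$ or $p$ lies in a subterm of smaller rank than $y$.
\end{definition}

\begin{theorem}[Transfer]
\label{transferthm}
Suppose that $A$ is stratified.
\begin{enumerate}
\item If the laws of $\K$ have a finite basis, then $\Rel(A)$ is finitely based.
\item For every finite set $\T$ of rules of $\Rel(A)$, there are finitely many laws of $\K$ such that $\Rel(\widehat P)\models\T$ for every ordered $P$ satisfying them.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\T_0$ be the finite set of rules saying that:
\begin{itemize}
\item $\le$ is a partial order, and $R_f(\bar x,y)$ is downward closed in $\bar x$ and upward closed in $y$;
\item each set $\{y\mid R_f(\bar x,y)\}$ is non-empty and downward directed;
\item $R_0$ always holds, and $R_\vee(x,x',y)$ holds iff $x\le y$ and $x'\le y$;
\item if $x\le y'$ and $R_\gd(p,x,y')$, then $x\le y\le y'$ and $R_\gd(p,y,y)$ for some $y$.
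\end{itemize}
They hold in every $\Rel(\widehat P)$, the last one with $y=x\vee(p\gd x)$, and hence in $\Rel(A)$. We prove that, for any basis $\Lambda$, the rules of $\Rel(A)$ follow from $\T_0$ and the rules expressing $\Theta$ and the $\widehat\lambda$. This gives the first statement. The second follows by compactness, taking for $\Lambda$ all laws of $\K$.

Let $M$ be a model of these rules. A \emph{filter} is a non-empty, upward closed, downward directed subset of a sort. The filters form an algebra $\Fil(M)$ under
\[
f(\bar X)=\{y\mid R_f(\bar x,y)\text{ for some }\bar x\in\bar X\}.
\]
Its join is intersection, its operations are monotone, and $X\le{\uparrow}y$ iff $y\in X$. By induction and directedness,
\begin{equation}
\label{member}
y\in t(\bar X)\iff M\models\langle t(\bar x)\le y\rangle\text{ for some }\bar x\in\bar X.
\end{equation}
Hence $\Fil(M)$ satisfies $\Theta$ and the $\widehat\lambda$, and so all identities of $A$ by Proposition~\ref{identities}. Also, $\langle t\le y\rangle$ holds in $M$ iff $t\le y$ holds at the corresponding principal filters.

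\emph{Every CQ is equivalent to a conjunction of constraints on its free variables, the same in all such $M$.} Atoms, including equalities, are conjunctions of constraints. Let $y$ be a quantified variable. Merge the constraints with right side $y$ into one, $t\le y$. By stratification it is equivalent to $\ell\le y$ and $p\gd y\le y$. By~(\ref{member}), a subterm $e$ of $\ell$ or $p$ may be replaced by a new quantified variable $w$ with the constraint $e\le w$. So, at the price of new variables of smaller rank, $y$ no longer occurs in $\ell$ or $p$. Let $C(y)$ collect the other constraints, in which $y$ occurs only on left sides. We claim that
\[
\exists y\,\bigl(\ell\le y\wedge p\gd y\le y\wedge C(y)\bigr)\iff C(\ell\vee(p\gd\ell)).
\]
The direct implication is monotonicity. Conversely, (\ref{member}) and directedness give $y'$ in the filter $\ell\vee(p\gd\ell)$ with $C(y')$. They also give $x\in\ell$ and $p_0\in p$ with $x\le y'$ and $R_\gd(p_0,x,y')$. The last rule of $\T_0$ supplies the required $y\le y'$. Each elimination replaces a quantified variable by variables of smaller rank, so the process terminates.

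As $\Rel(A)$ is itself such a model, it remains to treat a rule $\Gamma(\bar x)\to t(\bar x)\le x_1$ of $\Rel(A)$ in which $\Gamma$ is a conjunction of constraints. Let $F_i$ be the join of $x_i$ and the left sides of the constraints of $\Gamma$ with right side $x_i$. Then $\Gamma$ says that $F(\bar x)=\bar x$. As $A$ is finite and $F(\bar x)\ge\bar x$, we have $F^{k+1}=F^k$ on $A$ for some $k$. Hence $t(F^k(\bar x))\le(F^k(\bar x))_1$ is an identity of $A$, and so of $\Fil(M)$. When $\Gamma(\bar x)$ holds in $M$, this identity reads $t(\bar x)\le x_1$.
\end{proof}

\section{The complexity of the finite basis problem}
\label{complexity}

\subsection{Machines and frames}

A {\bf machine} has a finite set $Q$ of states, including $q_0$ and $q_f$, and transitions $(q,\iota,q')$. They act nondeterministically on configurations $(q,i,n_1,n_2)\in Q\times\mathbb N^3$. The instruction $\iota$ either increments $i$ (\emph{read}), or increments, decrements or tests for zero one of the two counters $n_j$. The machine {\bf accepts} $n$ if $(q_f,n,0,0)$ is reachable from $(q_0,0,0,0)$.

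By Minsky's theorem~\cite{Min67}, from any recursively enumerable set we can compute a machine accepting it. It stores $2^i$ while reading, and then runs a deterministic two-counter program. If the set is given by an algorithm which always halts, the machine can be taken {\bf bounded}: for each $n$, only finitely many configurations with $i\le n$ are reachable.

Fix a machine. We build finite partial algebras whose laws have a finite basis iff the machine accepts all but finitely many numbers. Each is based on a graph with no path from a vertex $a$ to a vertex $z$, so any law whose hypothesis is such a path holds vacuously. For a long path, the only way to derive one of these laws from short ones will be to run the machine on the length of the path.

The sorts are $U$, vertices $V$, edges $E$, stacks $S$, keys $K$ and bits $D$. The further symbols are
\begin{gather*}
a,z:V,\qquad\src,\tgt:E\to V,\qquad\tp:S\to V,\qquad\emp:V\to S,\qquad\nil:S,\\
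{\cdot}:S\times E\to S,\qquad\sharp:S\to S,\qquad\key:V\to K,\qquad\acc:K,\qquad\yes:D,
\end{gather*}
a predicate $R$ on $V\times V$, and a predicate $q$ on $V\times S\times S$ for each state $q$.

\begin{definition}[Frame]
A {\bf frame} is an ordered partial algebra of the following form. The sorts $V,E,K$ are discretely ordered, $|K|\le1$, and $D=\{\yes<\no\}$. The operations $a,z,\src,\tgt$ are total. There are a set $\Phi$ of {\bf flags}, a {\bf mask} $\mu(e)\subseteq\Phi$ for each edge, and a partial mapping $g:\Phi\to\Phi$. Stacks are pairs $(v,X)$ with $X\subseteq\Phi$, and $\tp(v,X)=v$. They include every $\emp(v)=(v,\emptyset)$ and a stack $\nil$ with top $a$. They are closed under the operations
\begin{gather*}
(v,X)\sqcup(v,Y)=(v,X\cup Y),\\
(\src\,e,X)\cdot e=(\tgt\,e,X\cap\mu(e)),\qquad\sharp(z,X)=(a,g[X]),
\end{gather*}
which are undefined on other arguments. Whenever the stacks mentioned are defined:
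\begin{itemize}
\item[(F1)] $R(\src\,e,\tgt\,e)$ holds, and $R(u,\src\,e)$ implies $R(u,\tgt\,e)$. The term $\key(u)$ is defined iff $R(u,u)$, and $\acc$ is defined iff $q_f(z,\nil,\nil)$.
\item[(F2)] In each stack argument, $q$ holds of $\emp(v)$, holds of $s\sqcup s'$ iff it holds of $s$ and of $s'$, and holds of $s\cdot e$ iff it holds of $s$.
\item[(F3)] $q_0(a,\nil,\nil)$ holds. Each transition $(q,\iota,q')$ gives one of the following implications, or its analogue for the second counter:
\[
\begin{array}{ll}
\text{read:}&q(\src\,e,s,s')\Rightarrow q'(\tgt\,e,s,s'),\\
\text{increment:}&q(v,s,s')\Rightarrow q'(v,\sharp s,s'),\\
\text{decrement:}&q(v,\sharp s,s')\Rightarrow q'(v,s,s'),\\
\text{zero test:}&q(v,\nil,s')\Rightarrow q'(v,\nil,s').
\end{array}
\]
\end{itemize}
\end{definition}

Let $N=2^{64|Q|+1}$. Let $\K_0$ consist of disjoint copies of all frames, up to isomorphism, which have at most $N$ vertices, $2^8N^2$ edges and $8$ flags, have a key, and have no path (even of length $0$) from $a$ to $z$.

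We add {\bf locked operations}, each taking a key as an extra argument, which we omit:
\begin{itemize}
\item the bit $\no$, the disjunction of bits, and the predicate $d=\yes$ (conjunction is $\sqcup$);
\item for each $P\in\K_0$ and $b\in P$, a bit $[x\le b]$, which is $\yes$ iff it is evaluated in $P$ and $x\le b$;
\item $\mathsf{make}(v,(d_b)_b)$, where $b$ ranges over the stacks of all members of $\K_0$. In $P$, it is the greatest stack with top $v$ lying below every stack $b\in P$ with top $v$ and $d_b=\yes$.
\end{itemize}
These operations are monotone with downward closed domains. In a frame without keys their domains are empty. Let $\K$ be $\K_0$ with these operations, together with the trivial algebra, and let $A=\prod_{P\in\K}\widehat P$. Both are computable from the machine.

\begin{proposition}
\label{stratified}
The algebra $A$ is stratified.
\end{proposition}

\begin{proof}
Give $U$ rank $0$, $S$ rank $2$ and the other sorts rank $1$. We verify the required identity in each $\widehat P$, writing $t=t(y)$.
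\begin{itemize}
\item For $U$, take $\ell=t(0)$ and $p=t(*)$, and check $y=0,*,1$.
\item For $V,E,K$, take $\ell=t(0)$ and $p=|y\vee t|$. If $y\ne0$, then $y\vee t$ is $y$ or $1$, and equals $p\gd y$.
\item For $D$, take $\ell=t(|y|\gd\yes)$ and $p=|y\vee t|$. We have $|y|\gd\yes\le y$, with equality unless $y=\no$. For $y=\no$ the previous argument applies.
\item For $S$, take $p=0$. Obtain $\ell$ from $t$ by substituting $\emp(\tp\,y)$ for each occurrence of $y$ which lies in no subterm of another sort.
\end{itemize}
In the last case there is nothing to prove unless $P$ is a frame and $y=(v,X)$. The modified occurrences lie only below $\vee,\sqcup,\gd,\cdot,\sharp$. By induction, corresponding subterms of $t$ and $\ell$ are both $0$, both $1$, or of the form $(u,Y)$ and $(u,Y')$ with $Y'\subseteq Y$. In the last situation, each flag of $Y\setminus Y'$ comes from a flag of $X$ along a walk from $v$ to $u$, where $\sharp$ counts as an edge from $z$ to $a$. At the root, if $u\ne v$, then $y\vee t=1=y\vee\ell$. If $u=v$, the walk is closed and cannot use $\sharp$. So $Y\setminus Y'\subseteq X$, and again $y\vee t=y\vee\ell$.
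\end{proof}

\subsection{The laws of frames}

A morphism of partial algebras preserves the operations where they are defined. Call $B$ {\bf approximable} if any two distinct elements remain distinct under some morphism into a member of $\K$, and any undefined $f(\bar x)$ remains undefined under some such morphism. An approximable algebra satisfies each law $s\simeq t$ of $\K$. Indeed, if $s$ is defined in $B$, then $t$ is defined after every morphism, hence in $B$ by induction on its subterms, and no morphism separates the two values.

\begin{proposition}[With a key]
\label{keyed}
There is a finite set $\Lambda_1$ of laws of $\K$ such that every partial algebra which satisfies $\Lambda_1$ and has a key is approximable.
\end{proposition}

\begin{proof}
For $P\in\K_0$, write $[P]$ for $[*\le*_P]$. For $\bar b$ in $P$, write $[\bar x\le\bar b]$ for the conjunction of $[P]$ and the $[x_i\le b_i]$. Let $\Lambda_1$ express the following facts.
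\begin{itemize}
\item The bits form a distributive lattice with bounds $\yes$ and $\no$, and the predicate $d=\yes$ has its intended meaning. The $[P]$ are pairwise exclusive, with disjunction $\yes$.
\item The disjunction of the $[x\le b]$ for $b\in P$ is $[P]$. For $b,b'\in P$, the conjunction of $[x\le b]$ and $[x\le b']$ is the disjunction of the $[x\le b'']$ with $b''\le b,b'$.
\item For each symbol $f$, the term $f(\bar x)$ is defined iff the disjunction of the $[\bar x\le\bar b]$, over all $P$ and all $\bar b$ in the domain of $f^P$, is $\yes$. In that case, for $b\in P$, $[f(\bar x)\le b]$ is the disjunction of those with $f^P(\bar b)\le b$.
\item On $V,E,K$, the term $x\sqcup y$ is defined iff $x=y$. A bit $d$ is the disjunction of the $[d\le\yes_P]$. A stack $s$ equals $\mathsf{make}(\tp\,s,([s\le b])_b)$.
\end{itemize}
Fix a key in a model $B$ of $\Lambda_1$. Let $h$ be a morphism of bounded lattices from its bits to $\{\yes,\no\}$. Exactly one $P$ has $h[P]=\yes$. For $x\in B$, the set of $b\in P$ with $h[x\le b]=\yes$ is a finite filter; let $h^*(x)$ be its least element.

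The morphisms $h$ separate the elements of a distributive lattice. By the third item, each $h^*$ is therefore a morphism into the corresponding $P$, and $f(\bar x)$ is defined iff $f(h^*\bar x)$ is defined for all $h$. If $h^*(x)=h^*(y)$ for all $h$, then $x\sqcup y$ is defined and $[x\le b]=[y\le b]$ for all $b$. The last item gives $x=y$, first for $V,E,K,D$ and then for $S$.
\end{proof}

Let $\Lambda_0$ be a finite set of laws expressing (F1)--(F3) and the following facts, true in all frames:
\begin{itemize}
\item $a,z,\src,\tgt,\tp,\emp,\nil,\yes$ are total, and $D$ is a semilattice with least element $\yes$;
\item on $V,E,K$, the term $x\sqcup y$ is defined iff $x=y$, and then equals $x$;
\item the operations $\emp,\nil,\sqcup,\cdot,\sharp$ have the domains and tops that they have in frames;
\item the stacks with top $v$ form a semilattice with least element $\emp(v)$, and $\cdot\,e$ and $\sharp$ preserve joins and least elements.
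\end{itemize}

\begin{proposition}[Without a key]
\label{keyless}
Let $B$ satisfy $\Lambda_0$ and have no key. Let $\beta$ be an assignment in $B$ of the variables of a law $\lambda$ of $\K$. If the edges assigned by $\beta$ form no cycle and no path (even of length $0$) from $a$ to $z$, then $\lambda$ holds under $\beta$.
\end{proposition}

\begin{proof}
Let $G$ consist of these edges, their ends, $a$, $z$, the assigned vertices and the tops of the assigned stacks. Call a vertex \emph{low} if $z$ is reachable from it in $G$; thus $a$ is not low. Adding an edge $\sharp$ from $z$ to $a$ leaves $G$ acyclic. A \emph{word} is a \emph{base}, i.e.\ $\nil$ or a stack variable, followed by a path in this enlarged graph starting at the top of the base. A word contains $\sharp$ at most once and has a value in $B$.

Let $F$ be the partial algebra with the vertices and edges of $G$, no key, and the sets of bit variables as bits. Its stacks are the pairs $(v,W)$, where $W$ is a set of words ending at $v$. Joins are unions, and $\cdot\,e$ and $\sharp$ extend all words. By $\Lambda_0$, taking joins of values gives a morphism $F\to B$, along which we pull back the predicates. An operation is then defined in $F$ iff it is defined on the images in $B$, and $\beta$ lifts to $F$. So it suffices to show that $F$ is approximable.

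We specify a morphism into a frame by a coloring $\chi$ of the vertices which records whether they are low, by sets of words $W_i$ indexed by flags, and by $\mu$ and $g$ such that
\begin{equation}
\label{flags}
\begin{array}{lcl}
we\in W_i&\iff&w\in W_i\text{ and }i\in\mu(e),\\
w\sharp\in W_i&\iff&w\in W_j\text{ for some }j\text{ with }g(j)=i.
\end{array}
\end{equation}
The vertices of the frame are the colors, and its edges are the triples $(\chi(\src\,e),\chi(\tgt\,e),\mu(e))$. No edge enters a low color from another kind of color, so there is no path from $a$ to $z$. The stack $(v,W)$ is sent to $(\chi(v),\{i\mid W\cap W_i\ne\emptyset\})$; by~(\ref{flags}) this respects the stack operations. Unless stated otherwise, all pairs are stacks, all predicates hold everywhere, and all bits are sent to $\yes$. There are four cases.

\emph{1. Distinct vertices, edges or bits.} Give one vertex its own color, or use a flag with $W_i=\emptyset$ lying in the mask of one edge only, or test for membership of one bit variable. This also handles undefined instances of $\sqcup$, $\cdot$ and $\sharp$.

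\emph{2. Distinct stacks with the same top.} Let $c$ be a word in only one of them. Use one flag, whose set consists of the prefixes of $c$. Put it in $\mu(e)$ iff $e$ occurs in $c$. Let $g$ fix it if $\sharp$ occurs in $c$, and be undefined otherwise. By acyclicity, (\ref{flags}) holds and $c$ is the only prefix ending at the common top.

\emph{3. $R(u,v)$ fails.} This also handles $\key$. Let $\chi(x)$ record whether $x=u$ and whether $R(u,x)$. In the frame, let $R$ fail exactly on the pairs $(\chi(u),\chi(x))$ for which $R(u,x)$ fails. Condition (F1) is inherited from $F$.

\emph{4. An instance of a state predicate fails.} This also handles $\acc$. By (F2), it already fails for single words $c_1,c_2$ of its two stacks. For each $c\in\{c_1,c_2\}$, with base $y$, introduce a separate group of flags:
\begin{itemize}
\item a flag $\alpha$, for the words with base $y$ and without $\sharp$;
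\item if the top of $y$ is low, a flag $\gamma=g(\alpha)$, for the words with base $y$ and with $\sharp$;
\item if $c=c'\sharp c''$, a flag $\alpha'$ for the prefixes of $c'$, and a flag $\gamma'=g(\alpha')$ for the words beginning with $c'\sharp$.
\end{itemize}
Elsewhere $g$ is undefined. All masks contain $\alpha,\gamma,\gamma'$, and $\alpha'\in\mu(e)$ iff $e$ occurs in $c'$. Then~(\ref{flags}) holds. As stacks, keep the pairs $(v,X)$ such that $\alpha'\in X$ implies $\alpha\in X$ in each group, and such that $g$ is defined on all of $X$ when $v$ is low. They include the images of the stacks of $F$ and are closed under the operations.

Call $(q,i_1,i_2)$ \emph{witnessed at $v$} if $q(v,w_1,w_2)$ holds in $F$ for some $w_1\in W_{i_1}$ and $w_2\in W_{i_2}$. Let $\chi(v)$ record the triples witnessed at $v$; this uses at most $N$ colors. In the frame, let $q$ hold of $\chi(v)$ and two stacks with flag sets $X_1,X_2$ iff $(q,i_1,i_2)$ is witnessed at $v$ for all $i_1\in X_1$, $i_2\in X_2$. True instances are preserved.

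By (F2), two words are interchangeable in $q$ if both are obtained from one word by appending edges of $G$. This applies to all words of $W_\alpha$, and to all words of $W_{\gamma'}$. Each $c_j$ lies in one of these sets, so the given instance remains false.

It remains to check (F2) and (F3) in the frame. The clauses on $\emp$ and $\sqcup$ hold by definition. An edge can only remove a flag $\alpha'$, and then $\alpha$ remains and imposes the same condition. The initial fact is preserved from $F$. For the transitions, keep the witness of the other stack and argue as follows.
\begin{itemize}
\item Read: apply (F3) in $F$ to an edge of $G$ representing the given edge.
\item Increment: if $g(i)$ is defined, then $W_{g(i)}$ contains a word $w\sharp$. A witness for $i$ is interchangeable with $w$, so (F3) gives a witness for $g(i)$.
\item Decrement: as $z$ is low, $g$ is defined on every flag $i$ of the stack. From a witness for $g(i)$, remove the edges after $\sharp$, apply (F3), and remove the remaining edges. This leaves the base, which lies in $W_i$.
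\item Zero test: a witness for a flag of $\nil$ has base $\nil$ and no $\sharp$, so it is interchangeable with $\nil$.
\end{itemize}
The locked operations need no treatment, since $F$ has no key.
\end{proof}

Let $\lambda_n$ be the law ``if $e_1,\ldots,e_n$ form a path from $a$ to $z$, then $\acc$ is defined''. Its hypothesis is expressed by $\sqcup$ on vertices. It holds in $\K$.

\begin{theorem}[Reduction]
\label{reduction}
The structure $\Rel(A)$ is finitely based iff the machine accepts all but finitely many numbers. If the machine is bounded, the same holds in the finite.
\end{theorem}

\begin{proof}
Suppose that every $n\ge n_0$ is accepted. Let $B$ satisfy $\Lambda_0$, $\Lambda_1$ and the $\lambda_n$ with $n<n_0$. If $B$ has a key, it satisfies all laws of $\K$ by Proposition~\ref{keyed}.

Otherwise, $B$ has no cycle by (F1), and no path from $a$ to $z$ of length less than $n_0$. Suppose that it has such a path $\pi$ of length $n\ge n_0$. Represent the read position $i$ by the $i$-th vertex of $\pi$, and a counter value $k$ by the stack $\nil(\pi\sharp)^k$. By (F2) and (F3), each configuration of an accepting run gives a true instance of a state predicate. We append $\pi$ before an increment and remove it after a decrement. So $q_f(z,\nil,\nil)$ holds and $\acc$ is a key, a contradiction. Hence Proposition~\ref{keyless} applies to every assignment. The laws of $\K$ thus have a finite basis, and $\Rel(A)$ is finitely based by Proposition~\ref{stratified} and Theorem~\ref{transferthm}.

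Conversely, for $n$ not accepted, define a frame $P_n$ without keys. Its graph is the path $0\to1\to\cdots\to n$, with $a=0$ and $z=n$, and $R$ is the strict order. Take $\Phi=\mathbb N$, full masks, $g(x)=x+1$, all pairs as stacks, and $\nil=(0,\{0\})$. Let $q(i,(u,X),(u',Y))$ hold iff $(q,i,x,y)$ is reachable for all $x\in X$, $y\in Y$. Conditions (F1)--(F3) are immediate. If the machine is bounded, choose $b$ above all counter values reachable with $i\le n$, and take instead $\Phi=\{0,\ldots,b\}$ and $g(x)=\min(x+1,b)$. Then $P_n$ is a finite frame.

By Proposition~\ref{keyless}, $P_n$ satisfies every law of $\K$ with fewer than $n$ variables. It violates $\lambda_n$. If infinitely many $n$ are not accepted, Theorem~\ref{transferthm} shows that any finite set of rules of $\Rel(A)$ holds in some $\Rel(\widehat{P_n})$. There, a rule expressing $\widehat{\lambda_n}$ fails.
\end{proof}

\subsection{One concept name and one role name}

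\begin{proposition}
\label{coding}
From a finite many-sorted structure $M$ of finite signature, with non-empty sorts and relations, one can compute a finite model $\I(M)$ of $(\{c\},\{r\})$ which is finitely based iff $M$ is. The same holds in the finite.
\end{proposition}

\begin{proof}
We define $\I(M)$ for infinite $M$ as well. Let $X$ be the product of the sorts. Equip $X$ with the equivalences $\sim_\sigma$ of having the same $\sigma$-component, and with the relations of $M$ read on the appropriate components. Let $d$ be the sum of the arities of all these relations. The carrier of $\I(M)$ is $X^d$. The concept $c$ is the Cartesian product of these relations, and $r$ links $(x_1,\ldots,x_d)$ to every $(x_2,\ldots,x_d,x')$.

Two tuples have the same first coordinate iff they have a common predecessor at distance $d-1$. Call this CQ $\varepsilon_1(u,v)$. Preceding it by $i-1$ steps from $u$ gives a CQ $\varepsilon_i(u,v)$ defining $u_i=v_1$. Hence CQs independent of $M$ define equality, and define the relations on $X$ when an element of $X$ is represented by any tuple beginning with it.

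Finitely many rules with equality state the following facts.
\begin{itemize}
\item $\varepsilon_1$ is an equivalence, with quotient $X$ say. The $\varepsilon_i$ identify the carrier with $X^d$, and $r$ with the shift.
\item $c$ is non-empty and is the product of its projections on the blocks of coordinates.
\item The $\sim_\sigma$ are equivalences which decompose $X$ as a product, and the other relations depend only on the appropriate components.
\end{itemize}
Up to isomorphism, the models of this set $\T_1$ are exactly the $\I(M')$, where $M'$ has non-empty sorts and relations. Moreover, $\I(M')$ is finite iff $M'$ is.

The CQs above translate each rule about $M'$ into an equivalent equality-free rule about $\I(M')$. Replacing variables by tuples of variables gives a translation in the other direction. So a basis of $\I(M)$ translates into a basis of $M$, once we add that the relations and sorts are non-empty. A basis of $M$ translates into a set which, together with $\T_1$, is sound and complete for $\I(M)$, and Proposition~\ref{equality} applies.
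\end{proof}

\begin{theorem}[Complexity]
\label{main}
Deciding whether a finite model is finitely based is $\Sigma^0_3$-complete. Deciding whether it is finitely based in the finite is $\Sigma^0_2$-complete. Both lower bounds hold with one concept name and one role name.
\end{theorem}

\begin{proof}
A model is finitely based iff there is a finite sound $\T$ such that each of its rules has a proof from $\T$. This is a $\Sigma^0_3$ condition. In the finite, the existence of a proof is replaced by the absence of a finite counter-model, which gives a $\Sigma^0_2$ condition.

Cofiniteness of a recursively enumerable set is $\Sigma^0_3$-complete, and finiteness is $\Sigma^0_2$-complete~\cite{Soa87}. The first lower bound thus follows from Theorem~\ref{reduction} and Proposition~\ref{coding}. For the second, a recursively enumerable set is finite iff cofinitely many stages of its enumeration produce no new element. These stages form a uniformly decidable set, so they are accepted by a bounded machine.
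\end{proof}

\begin{corollary}
Some finite model with one concept name and one role name is finitely based in the finite but is not finitely based.
\end{corollary}

\begin{proof}
Every finitely based model is finitely based in the finite, and a $\Sigma^0_3$-complete set is not $\Sigma^0_2$.
\end{proof}

\section{Conclusion}

The finite basis theorems for $\mathcal{EL}$ and $\mathcal{ALC}$ do not extend to existential rules. We have shown that (i) a finite basis is missing for almost all finite models with a role name, (ii) for random digraphs with edge probability $1/2$ loops are the only obstacle, a basis being almost surely computable in polynomial time in their absence, and (iii) the general problem is $\Sigma^0_3$-complete.

Two questions remain open. Our negative result for random digraphs rests on dominating bicliques, so sparse random digraphs with loops call for another argument. It would also be useful to have a small explicit model separating the two notions of basis.

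\end{document}
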